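# Sharp Rank Thresholds for Many-body Submanifolds in Log-linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many-body approximation is a convex alternative to low-rank decomposition. It projects a non-negative tensor onto a log-linear model whose interactions involve at most $h$ modes. We determine how large $h$ must be when the input has non-negative rank at most $r$. We fix $r\ge2$, let the order $d$ grow, and take the worst Kullback-Leibler error over all such inputs and all mode sizes. The error is linear in $d$ exactly when $h\le 2r-2$. It grows at least as a power of $d$ when $h<3^{r-1}$ and is at most polylogarithmic when $h\ge3^{r-1}$. If corresponding factors of the rank-one terms have ratios bounded by a fixed $K>1$, the error is $\Theta(\log d)$ for $2r-1\le h<2^r$, is bounded for $h\ge2^r$, and tends to zero uniformly in the tensor size as $h\to\infty$. These statements remain true when the constrained natural parameters share a value optimized for each input.

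## 1 INTRODUCTION

A normalized non-negative tensor is a probability distribution, so it can be approximated by a log-linear model [Sugiyama et al., 2018]. *Many-body approximation* uses the model containing all interactions among at most $h$ modes [Ghalamkari et al., 2023]. For binary modes, this is a fully visible high-order Boltzmann machine. Its Kullback-Leibler (KL) error measures the dependence that marginals of order $h$ fail to explain [Amari, 2001, Schneidman et al., 2003].

The method was proposed to avoid the non-convexity of low-rank decomposition. It is therefore natural to ask how much it loses on a tensor that really has low rank. One-body tensors are the positive rank-one tensors, and some restricted many-body models are constrained tensor networks [Ghalamkari et al., 2023]. These facts give no error bound at rank two or higher. Cutting the modes into blocks of size $h$ gives the bound $\lceil d/h\rceil\log r$, which is linear in $d$ for every fixed $h$.

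Zhou and Sugiyama [2025] asked which submanifold should be used as the tensor grows. They allowed the unused natural parameters to equal a constant $c$, and argued that the best $c$ tends to zero when the entries lie in a fixed interval $[a,b]$ with $a>0$. In that setting, even the uniform tensor has error at most $\log(b/a)$. We study their question for low-rank tensors, where the error can diverge, and treat the choices of $h$ and $c$ together.

A small example shows the difficulty. Let $B_t$ be the law of $d$ independent bits with mean $t$, and put

$$P=\tfrac14B_0+\tfrac34B_{1/2},\qquad Q=\tfrac34B_{1/4}+\tfrac14B_{3/4}.$$

Under both, one bit has mean $3/8$ and a product of two bits has mean $3/16$. They thus have the same two-body approximation. The entropy of $Q$ exceeds that of $P$ by at least $0.042d-\log2$, so the two-body error on $P$ is at least this large. Our results show that a third body makes the error polylogarithmic for every tensor of non-negative rank two.

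The closest earlier results concern identification and special population models. The number $2r-1$ is the classical threshold for identifying binomial mixtures [Blischke, 1964], and it extends to mixtures of products with separated components [Gordon et al., 2023]. These results compare one mixture with another. We must compare a mixture with *every* distribution having the same marginals, without assuming separation. Macke et al. [2011] showed that interactions beyond pairs strongly affect the entropy of a population with Gaussian common input. We know of no earlier sublinear bound for fixed $h$ that covers all tensors of a given rank $r\ge2$.

We make three contributions, each for fixed $r\ge2$.

- With no assumption on the factors, we prove that $2r-1$ bodies are necessary and sufficient for sublinear worst-case error, and $3^{r-1}$ bodies for polylogarithmic error.
- With bounded factor ratios, we determine the growth of the error for every $h$. An error bound independent of the tensor size requires exactly $2^r$ bodies.
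- We show that optimizing $c$ moves none of these thresholds, and that zero is minimax among all constraint values fixed in advance.

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $\Omega=[I_1]\times\cdots\times[I_d]$. A positive distribution $R$ on $\Omega$ has natural parameters defined by $\log R(x)=\sum_{v\le x}\theta_v$, where $\theta_{(1,\dots,1)}$ is the normalizer. Let $\mathcal B_h$ consist of the indices with between $1$ and $h$ coordinates different from one. The submanifold $\mathcal S^c_{\mathcal B_h}$ fixes all parameters outside $\mathcal B_h$, except the normalizer, at $c$. We write

$$\operatorname{Err}_h(P)=\inf_{R\in\mathcal S^0_{\mathcal B_h}}D_{\rm KL}(P,R),\qquad 
\operatorname{Err}^*_h(P)=\inf_{c\in\mathbb R}\ \inf_{R\in\mathcal S^c_{\mathcal B_h}}D_{\rm KL}(P,R).$$

The second quantity is the objective of Zhou and Sugiyama [2025]. Both are non-increasing in $h$, and $\operatorname{Err}^*_h\le\operatorname{Err}_h$.

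### 2.2 MANY-BODY APPROXIMATION

A function on $\Omega$ has *degree at most $h$* if it is a sum of functions of at most $h$ coordinates each. Then $\mathcal S^0_{\mathcal B_h}$ consists of the positive distributions whose logarithm has degree at most $h$. Write $Q\sim_hP$ if all functions of degree at most $h$ have equal expectations under $P$ and $Q$. With $H$ denoting entropy, the maximum entropy theorem states that

$$\operatorname{Err}_h(P)=\max_{Q\sim_hP}H(Q)-H(P).\tag{1}$$

This also holds when $P$ has zero entries [Csiszár and Matúš, 2003].

### 2.3 LOW-RANK TENSORS

A normalized tensor has non-negative rank at most $r$ if

$$P=\sum_{z=1}^r\pi_zP_z,\qquad P_z=p_{1,z}\otimes\cdots\otimes p_{d,z},\tag{2}$$

where $\pi$ and the $p_{i,z}$ are probability vectors. Thus the coordinates of $X\sim P$ are independent given a label $Z\sim\pi$. The representation has *contrast at most $K$* if $p_{i,z}(x)\le Kp_{i,z'}(x)$ for all $i,x,z,z'$. The value $K=\infty$ means that no condition is imposed.

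Let $E_h(d,r,K)$ be the supremum of $\operatorname{Err}_h(P)$ over all mode sizes and all tensors (2) of contrast at most $K$. Define $E^*_h(d,r,K)$ in the same way. The weights may be arbitrarily small and the components arbitrarily close. Since $H(P)\ge\sum_iH(X_i\mid Z)$, we have

$$\operatorname{Err}_h(P)\le\sum_iH(X_i)-H(P)\le d\log r.\tag{3}$$

Throughout, $r,d\ge2$. Constants denoted by $C$, or implicit in $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Theta$, depend only on $r$ and, when it is finite, on $K$, unless stated otherwise.

## 3 THEORETICAL ANALYSIS

We first reduce the KL error to least-squares problems. Put

$$\bar p_i=\frac1r\sum_zp_{i,z},\qquad \rho_{i,z}(x)=\frac{p_{i,z}(x)}{\bar p_i(x)}.$$

Symbols with $\bar p_i(x)=0$ have probability zero under every $Q\sim_1P$, and we delete them. Then $1/K\le\rho_{i,z}(x)\le r$ and $\max_z\rho_{i,z}(x)\ge1$.

**Lemma 1.** *Let $P$ be as in (2). For $s>0$, define*

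$$J_{i,x}(s)=s\min_v\mathbb E_P\left[(\rho_{i,Z}(x)+s)\Big(v-\frac1{\rho_{i,Z}(x)+s}\Big)^2\right],$$

*where $v$ ranges over functions of $X_1,\dots,X_{i-1}$ of degree at most $m$. Then $J_{i,x}\le1$ and*

$$\operatorname{Err}_{2m+1}(P)\le\sum_{i,x}\bar p_i(x)\int_0^\infty J_{i,x}(s)\,ds.$$

Appendix B contains all proofs. The quadratic representation of relative entropy behind this lemma is known [Kosaki, 1986], and Bach [2022, 2026] uses it to bound divergences through moment matrices. Our task is to find predictors $v$ whose errors have a small sum over all modes. Interpolation at the $r$ values of $\rho_{i,z}(x)$ gives the first bound.

**Theorem 1.** *If $K<\infty$, then $E_{2r-1}(d,r,K)\lesssim\log d$. If $r\ge3$, then $E_{2r-1}(d,r,\infty)\lesssim d^{1-1/(2r-3)}$.*

With unrestricted contrast, the interpolation nodes can lie on very different scales. A polynomial that separates the small nodes amplifies the noise at the large ones. Suppressing this noise roughly triples the degree for each additional component.

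**Theorem 2.** *If $h\ge3^{r-1}$, then $E_h(d,r,\infty)\lesssim(\log d)^{r+2}$.*

For a bounded error, we need every $Q\sim_hP$ to concentrate near the components of $P$.

**Lemma 2.** *Let $P$ be a mixture of at most $r$ arbitrary distributions $P_z$. Let $Y:\Omega\to\mathbb R^n$ have coordinates of degree at most one. Suppose that points $\mu_z$, at mutual distances at least one, satisfy $\mathbb E_{P_z}e^{|Y-\mu_z|}\le B$. If $a$ is a positive integer and $Q\sim_{a2^r}P$, then*

$$\mathbb E_Q\min_z|Y-\mu_z|^{2a}\le C(r,a,B).$$

For measures with exactly $r$ atoms, the standard test function for such a statement is the product of the squared distances to the atoms; see Wu and Yang [2020]. The fluctuations around our centers require exponents that double from one center to the next.

**Theorem 3.** *Let $K<\infty$. If $h\ge2^r$, then $E_h(d,r,K)\lesssim1$. Moreover,*

$$\lim_{h\to\infty}\ \sup_dE_h(d,r,K)=0.$$

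Both exponential requirements are necessary, even if $c$ is optimized.

**Theorem 4.** *Fix $K>1$. For all sufficiently large $d$:*

1. $E^*_{2r-2}(d,r,K)\gtrsim d$.
2. *If $r\ge3$, then* $E^*_{2r-1}(d,r,\infty)\gtrsim d^{1-1/(2r-3)}$.
3. $E^*_{3^{r-1}-1}(d,r,\infty)\gtrsim d^{\gamma}$, *where* $\gamma=3^{-r(r-1)}$.
4. $E^*_{2^r-1}(d,r,K)\gtrsim\log d$.

*Each bound is witnessed by symmetric tensors with binary modes and equal weights.*

Together with (3) and monotonicity in $h$, these theorems give our main result.

**Theorem 5 (Rank Thresholds).** *Fix $r\ge2$ and $h\ge1$, and let $d\to\infty$. For fixed $1<K<\infty$,*

$$E_h(d,r,K)=\begin{cases}\Theta(d),&h\le2r-2,\\ \Theta(\log d),&2r-1\le h<2^r,\\ O(1),&h\ge2^r.\end{cases}$$

*For unrestricted contrast,*

$$\begin{aligned}
&E_h(d,r,\infty)=\Theta(d),&&h\le2r-2,\\
&d^\gamma\lesssim E_h(d,r,\infty)\lesssim d^{1-1/(2r-3)},&&2r-1\le h<3^{r-1},\\
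&E_h(d,r,\infty)\lesssim(\log d)^{r+2},&&h\ge3^{r-1}.
\end{aligned}$$

*The middle range in the last display is empty for $r=2$. For $r\ge3$, its upper bound has the correct order at $h=2r-1$. All these statements also hold for $E^*_h$.*

For constraints fixed in advance, a standard symmetrization gives an exact statement at every size.

**Theorem 6.** *Fix $h,r,K$ and the mode sizes. Assign arbitrary fixed values, possibly unequal, to the constrained parameters. The worst error of the resulting submanifold over tensors (2) of contrast at most $K$ is at least that of $\mathcal S^0_{\mathcal B_h}$.*

## 4 BLOCK ALGORITHM

The upper bounds also yield sparse models. Divide the modes into $\lceil d/n\rceil$ blocks of size at most $n$. Compute the $(2r-1)$-body approximation of each block marginal by convex optimization, and return the product of the results.

**Corollary 7.** *On a tensor (2) of contrast at most $K$, this procedure has error at most*

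$$\lceil d/n\rceil\big(\log r+E_{2r-1}(n,r,K)\big).$$

By Theorem 5, $E_{2r-1}(n,r,\infty)=o(n)$. For binary modes and any fixed $\varepsilon>0$, a fixed basis with $O_{r,\varepsilon}(d)$ parameters therefore has error at most $\varepsilon d$ on all tensors (2), once $d$ is large. The full $(2r-2)$-body model has $\Theta(d^{2r-2})$ parameters and cannot achieve this for small $\varepsilon$. Thus the parameter count alone does not determine the quality of a submanifold.

## 5 CONCLUSION

For tensors of fixed non-negative rank $r$, sublinear and polylogarithmic worst-case errors begin at $2r-1$ and $3^{r-1}$ bodies, respectively. Under bounded contrast, bounded error begins at $2^r$ bodies. The zero constraint attains each threshold, and optimizing a shared constraint value improves none of them.

Three questions remain. For unrestricted contrast, we have not determined the exponent for $2r\le h<3^{r-1}$, or whether a fixed number of bodies gives bounded error. Our proof of the limit in Theorem 3 also gives no rate.

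## A AUXILIARY FACTS

### A.1 EXPONENTIAL MOMENTS

Let $V$ be a sum of independent centered vectors in $\mathbb R^n$, each of norm at most $b$, with total variance at most $v$. For each $\lambda>0$,

$$\mathbb Ee^{\lambda|V|}\le C(n,b,v,\lambda).\tag{4}$$

Indeed, a centered scalar $\xi$ with $|\xi|\le b$ satisfies $\mathbb Ee^{t\xi}\le\exp(t^2e^{|t|b}\mathbb E\xi^2)$. Apply this in each coordinate and use Hölder's inequality.

### A.2 A LINEAR ESTIMATE OF THE LABEL

Write $\mathbb E_z$ for expectation under $P_z$, and $e_z$ for the standard basis of $\mathbb R^r$. Define

$$\psi_i(x)=(\rho_{i,z}(x)-1)_{z=1}^r,\qquad\Sigma_i=\sum_x\bar p_i(x)\psi_i(x)\psi_i(x)^\top.$$

We have $|\psi_i(x)|\le r$ and $\sum_x\bar p_i(x)\psi_i(x)=0$. Consequently,

$$\mathbb E_z\psi_i(X_i)=\Sigma_ie_z,\qquad\mathbb E_z\psi_i(X_i)\psi_i(X_i)^\top\preceq r\Sigma_i.$$

For a set $A$ of modes, put

$$M_A=I+\sum_{i\in A}\Sigma_i,\qquad\hat e_A=M_A^{-1}\sum_{i\in A}\psi_i(X_i),\qquad W_{A,z}=M_A^{1/2}(\hat e_A-e_z).$$

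Then

$$W_{A,z}=\sum_{i\in A}M_A^{-1/2}\big(\psi_i(X_i)-\Sigma_ie_z\big)-M_A^{-1/2}e_z.$$

Under $P_z$, the summands are independent and centered, have norm at most $2r$, and have total variance at most $r^2$. By (4),

$$\mathbb E_ze^{\lambda|W_{A,z}|}\le C(r,\lambda).\tag{5}$$

### A.3 DIVIDED DIFFERENCES

The polynomial interpolating $f$ at $a_1,\dots,a_r$, with derivatives matched at repeated nodes, has the Newton form

$$\sum_{j=1}^rf[a_1,\dots,a_j]\prod_{l<j}(t-a_l).$$

It does not depend on the order of the nodes. For $f(t)=1/(t+s)$, the $j$th coefficient is $(-1)^{j-1}\prod_{l\le j}(a_l+s)^{-1}$.

For distinct integers $\mathbf n=(n_0,\dots,n_m)$, the divided difference is $\sum_jw_jf(n_j)$ with $w_j=\prod_{k\ne j}(n_j-n_k)^{-1}$. It vanishes on polynomials of degree below $m$. For $g(s)=\log\binom ds$, nodes in $[0,d]$ and $m\ge2$,

$$\sum_jw_jg(n_j)=(-1)^{m+1}A(\mathbf n)-A(d-\mathbf n),\qquad 
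A(\mathbf n)=\sum_{k\ge1}\int_0^\infty\prod_{j=0}^m\frac{1}{n_j+k+t}\,dt.\tag{6}$$

To verify this, note that $-\log\Gamma(s+1)$ equals $\sum_{k\ge1}(\log(1+s/k)-s/k)$ up to a linear term. Write $\log u=\int_0^\infty((1+t)^{-1}-(u+t)^{-1})\,dt$ and apply the formula for reciprocals. Replacing $s$ by $d-s$ multiplies a divided difference by $(-1)^m$.

## B PROOFS

### Proof of Lemma 1

Taking $v=0$ gives $J_{i,x}\le1$. For $t\ge0$,

$$\varphi(t):=t\log t-t+1=\int_0^\infty s\left(\frac1{t+s}-\frac1{1+s}+\frac{t-1}{(1+s)^2}\right)ds.\tag{7}$$

Indeed, both sides and their first derivatives vanish at $1$, and both have second derivative $1/t$. The case $t=0$ is direct.

Let $Q\sim_{2m+1}P$. Fix $i,x$, and set $q=Q(X_i=x\mid X_{<i})/\bar p_i(x)$ and $\rho=\rho_{i,Z}(x)$. If $v(X_{<i})$ has degree at most $m$, then $\mathbf 1\{X_i=x\}v^2$ has degree at most $2m+1$. Conditional independence under $P$ therefore gives $\mathbb E_Q[qv^2]=\mathbb E_P[\rho v^2]$. In particular, $\mathbb E_Qq=\mathbb E_P\rho$.

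Since $1/(q+s)\ge2v-(q+s)v^2$,

$$\mathbb E_P\frac1{\rho+s}-\mathbb E_Q\frac1{q+s}\le\mathbb E_P\left[(\rho+s)\Big(v-\frac1{\rho+s}\Big)^2\right].$$

By (7), $\mathbb E_P\varphi(\rho)-\mathbb E_Q\varphi(q)\le\int_0^\infty J_{i,x}$. Multiplying the left side by $\bar p_i(x)$ and summing over $x$ gives $H_Q(X_i\mid X_{<i})-H_P(X_i\mid Z)$. Now sum over $i$, and use the chain rule, $H(P)\ge H_P(X\mid Z)$ and (1). ∎

### Proof of Theorem 1

We first order the modes. For any set $A$, we have $\sum_{i\in A}\operatorname{tr}(\Sigma_iM_A^{-1})\le r$. Also $M_A\preceq(1+r^2)M_{A\setminus\{i\}}$. Place last the mode with the smallest trace, remove it, and repeat. In the resulting order,

$$\lambda_i:=\operatorname{tr}(\Sigma_iM_{[i-1]}^{-1})\le r(1+r^2)/i.$$

Fix $i,x$, and put

$$t=1+\psi_i(x)\cdot\hat e_{[i-1]},\qquad\sigma^2=\psi_i(x)^\top M_{[i-1]}^{-1}\psi_i(x).$$

Then $\sum_x\bar p_i(x)\sigma^2=\lambda_i$, $\sigma\le r$, and $|t-\rho_{i,z}(x)|\le\sigma|W_{[i-1],z}|$.

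Let $v$ be the value at $t$ of the polynomial interpolating $u\mapsto1/(u+s)$ at the $r$ nodes $\rho_{i,z}(x)$. It has degree at most $r-1$. Given $Z=z$, list the nodes as $a_1,\dots,a_r$ with $a_1=\rho_{i,z}(x)$. The Newton form and (5) give

$$s(a_1+s)\,\mathbb E_z\Big(v-\frac1{a_1+s}\Big)^2\lesssim\sigma^2s(a_1+s)\max_{2\le j\le r}\prod_{l\le j}(a_l+s)^{-2}.$$

For $s\ge1$, the right side is $O(\sigma^2s^{-2})$. For $s\le1$, every $a_l+s$ lies in $[s+1/K,r+1]$, and one of them is at least $1$. Hence, for any $m\ge r-1$,

$$J_{i,x}(s)\lesssim\begin{cases}\sigma^2s^{-2},&s\ge1,\\ \sigma^2(s+1/K)^{-(2r-3)},&s\le1.\end{cases}\tag{8}$$

If $K<\infty$, Lemma 1 bounds the error by $C\sum_i\lambda_i\lesssim\log d$.

If $K=\infty$ and $r\ge3$, let $\beta=1/(2r-3)$. Use $J_{i,x}\le1$ for $s\le i^{-\beta}$ and (8) elsewhere. Mode $i$ contributes at most

$$i^{-\beta}+Ci^{-1}\big(1+i^{\beta(2r-4)}\big)\lesssim i^{-\beta}.$$

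The sum is $O(d^{1-\beta})$. ∎

### Proof of Theorem 2

Apply Lemma 1 with $m=(3^{r-1}-1)/2\ge r-1$ and the preceding order of the modes. By (8), the range $s\ge1$ contributes $O(\log d)$. The range $s\le1/d$ contributes at most $1$. It remains to treat $1/d\le s\le1$.

*Step 1: independent estimates at each scale.* Let $\mathcal W$ be the set of vectors in $\mathbb R^r$ whose coordinates are integer powers of two in $[1/(2r+2),d]$. It has $O((\log d)^r)$ elements.

Fix $w\in\mathcal W$. Define $y_i(x)=(w_z\rho_{i,z}(x))_z$ if all these coordinates are at most one, and $y_i(x)=0$ otherwise. Put $\Gamma_i=\sum_x\bar p_i(x)y_i(x)y_i(x)^\top$. Then $\operatorname{tr}\Gamma_i\le r$ and

$$\mathbb E_zy_i(X_i)=\Gamma_ie_z/w_z,\qquad\mathbb E_zy_i(X_i)y_i(X_i)^\top\preceq\Gamma_i/w_z.\tag{9}$$

Distribute the modes, in order, among $m$ groups. Just before mode $i$ is placed, let $N_k=I+\sum_j\Gamma_j$, where the sum runs over the current members of group $k$. Put $i$ in a group maximizing $\operatorname{tr}(\Gamma_iN_k^{-1})$, and call this maximum $\tau_i\le r$.

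We use the log-determinant potential from online regression [Cesa-Bianchi and Lugosi, 2006]. Placing $i$ increases $\sum_k\log\det N_k$ by at least $\log(1+\tau_i)\ge\tau_i/(1+r)$. The final sum is at most $mr\log(1+rd)$. Define $\sigma_{w,i,x}^2=\max_ky_i(x)^\top N_k^{-1}y_i(x)$, using the matrices before $i$ is placed. Then

$$\sum_{i,x}\bar p_i(x)\sigma^2_{w,i,x}\le m\sum_i\tau_i\lesssim\log d.\tag{10}$$

Now fix $i,x,s$ and let $a_z=\rho_{i,z}(x)+s$. Choose $w\in\mathcal W$ with $1/2<w_za_z\le1$ for all $z$. Write $\sigma=\sigma_{w,i,x}>0$ and

$$t_k=s+y_i(x)^\top N_k^{-1}\sum_{j<i,\ j\text{ in group }k}y_j(X_j).$$

Under $P_z$, the variables $t_1,\dots,t_m$ are independent. By (9), each has variance at most $\sigma^2/w_z$, and its mean differs from $a_z$ by at most $\sigma/w_z$. As $a_z\le r+1$,

$$\mathbb E_z(t_k-a_z)^2\lesssim\sigma^2a_z.\tag{11}$$

*Step 2: the predictor.* We claim that $J_{i,x}(s)\lesssim\sigma^2/s$. Since $J_{i,x}\le1$, we may assume $\sigma^2\le s$. Relabel the components so that $a_1\le\dots\le a_r$. Put $k_1=1$ and $k_z=3^{z-2}$ for $z\ge2$. Then

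$$\sum_{l<z}k_l\le(k_z+1)/2,\qquad\sum_zk_z=m+1.$$

Define

$$\omega(t)=\prod_z(1-t/a_z)^{k_z},\qquad f(t)=\frac{1-\omega(t)}t.$$

The polynomial $f$ has degree $m$ and satisfies $f(a_z)=1/a_z$.

Consider the complex circle $|t-a_z|=\sigma\sqrt{a_z}/2$, whose radius is at most $a_z/2$. On it, $|1-t/a_l|$ is at most $3a_z/s$ for $l<z$ and at most $3$ for $l>z$. Therefore

$$|\omega(t)|\lesssim\Big(\frac\sigma{\sqrt{a_z}}\Big)^{k_z}\Big(\frac{a_z}s\Big)^{(k_z+1)/2}
=\Big(\frac{\sigma^2}s\Big)^{(k_z-1)/2}\frac{\sigma\sqrt{a_z}}s\le\frac{\sigma\sqrt{a_z}}s.$$

It follows that $|f(t)-1/a_z|\lesssim\sigma/(s\sqrt{a_z})$ on the circle. By Cauchy's estimate, the Taylor coefficients $f_j$ of $f$ at $a_z$ satisfy

$$|f_j|(\sigma\sqrt{a_z})^j\lesssim\frac\sigma{s\sqrt{a_z}}\qquad(1\le j\le m).\tag{12}$$

Let $v(t_1,\dots,t_m)$ be the unique symmetric polynomial that is affine in each argument and satisfies $v(t,\dots,t)=f(t)$. It is an admissible predictor. By uniqueness, for every $z$,

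$$v-\frac1{a_z}=\sum_{j=1}^mf_j\binom mj^{-1}\sum_{G\subseteq[m],\,|G|=j}\ \prod_{k\in G}(t_k-a_z).$$

Independence, (11) and (12) give $\mathbb E_z(v-1/a_z)^2\lesssim\sigma^2/(s^2a_z)$. This proves the claim.

Thus $J_{i,x}(s)\lesssim s^{-1}\sum_{w\in\mathcal W}\sigma^2_{w,i,x}$ on $[1/d,1]$. Integrating and using (10) gives a total of $O(|\mathcal W|(\log d)^2)$. ∎

### Proof of Lemma 2

Fix a center and call it $\mu_0$. List the others as $\mu_1,\mu_2,\dots$ so that $R_l=|\mu_l-\mu_0|$ is non-decreasing. The polynomial

$$T(y)=|y-\mu_0|^{2a}\prod_{l\ge1}\Big(\frac{|y-\mu_l|}{R_l}\Big)^{a2^l}$$

is non-negative and has degree at most $a2^r$. If $\mu_0$ is a nearest center to $y$, then $|y-\mu_l|\ge R_l/2$ for all $l\ge1$. In that case $T(y)\ge2^{-a2^r}|y-\mu_0|^{2a}$.

Next, for every center $\mu_k$, we claim that $T(y)\le(2+u)^{a2^r}$, where $u=|y-\mu_k|$. This is immediate for $k=0$. For $k\ge1$, the quantities $|y-\mu_0|$ and $|y-\mu_l|/R_l$ with $1\le l<k$ are at most $R_k(2+u)$. Their exponents sum to

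$$2a+\sum_{1\le l<k}a2^l=a2^k.$$

The resulting power of $R_k$ cancels against the $k$th factor, $(u/R_k)^{a2^k}$. Each ratio with $l>k$ is at most $2+u$. This proves the claim.

Hence $\mathbb E_QT(Y)=\mathbb E_PT(Y)\le C(r,a,B)$. Summing over the choices of $\mu_0$ completes the proof. ∎

### Proof of Theorem 3

We first construct one low-degree function that approximates each component's log-probability near that component.

**Lemma 3.** *Let $P$ be as in (2), with $K<\infty$. There are functions $F,U$ of degree at most $2r$ with $\mathbb E_PU\lesssim1$, a map $Y$ of degree at most one whose dimension depends only on $r$, and centers $\mu_z$ at mutual distances at least one, such that for every $z$:*

*(i) $\mathbb E_ze^{|Y-\mu_z|}\lesssim1$;*

*(ii) $\log P_z-F$ is a polynomial in $Y-\mu_z$ of degree below $2r$, with coefficients $O(1)$;*

*(iii) $|\log P_z-F|\le C|Y-\mu_z|^2+U$.*

*Proof.* Use $M,\hat e,W_z$ from Appendix A.2 with $A=[d]$. For $\alpha=(i,x)$, write

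$$b_\alpha=\bar p_i(x),\quad\chi_\alpha=\mathbf 1\{X_i=x\},\quad\psi_\alpha=\psi_i(x),\quad\tilde\psi_\alpha=M^{-1/2}\psi_\alpha,\quad t_\alpha=1+\psi_\alpha\cdot\hat e.$$

Note that $\sum_\alpha b_\alpha\tilde\psi_\alpha\tilde\psi_\alpha^\top\preceq I$.

Let $L_\alpha$ interpolate $\log$ at the $r$ nodes $\rho_{\alpha,z}=\rho_{i,z}(x)$. Let $G_\alpha$ interpolate $\varphi$ at the same nodes, each taken twice. Their degrees are at most $r-1$ and $2r-1$. Since the nodes lie in $[1/K,r]$, the Newton form shows that their Taylor coefficients at every node are $O(1)$. Set

$$F=\sum_i\log\bar p_i(X_i)+\sum_\alpha\Big(b_\alpha G_\alpha(t_\alpha)+(\chi_\alpha-b_\alpha t_\alpha)L_\alpha(t_\alpha)\Big).$$

Fix $z$ and put $u_\alpha=t_\alpha-\rho_{\alpha,z}=\tilde\psi_\alpha\cdot W_z$. The tangent to $\varphi$ at $\rho$ is $t\log\rho-\rho+1$, and $\sum_\alpha b_\alpha(1-\rho_{\alpha,z})=0$. Expanding at $\rho_{\alpha,z}$ therefore gives

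$$F-\log P_z=\sum_\alpha b_\alpha\sum_{j=2}^{2r-1}g_{\alpha zj}u_\alpha^j+\sum_\alpha(\chi_\alpha-b_\alpha t_\alpha)\sum_{j=1}^{r-1}l_{\alpha zj}u_\alpha^j,\tag{13}$$

with bounded coefficients $g_{\alpha zj}$ and $l_{\alpha zj}$.

In the second sum, write $u_\alpha^j=(\tilde\psi_\alpha\cdot W_z)(\psi_\alpha\cdot(\hat e-e_z))^{j-1}$ and expand in coordinates. Each resulting term is the product of a coordinate of $W_z$, a monomial of degree at most $r-2$ in $\hat e-e_z$, and a statistic

$$\sum_\alpha(\chi_\alpha-b_\alpha t_\alpha)\kappa_\alpha,\qquad|\kappa_\alpha|\lesssim|\tilde\psi_\alpha|.$$

Collect these statistics, over all $z$, in a vector $N$. Its dimension depends only on $r$. Put

$$Y=(M^{1/2}\hat e,N),\qquad\mu_z=(M^{1/2}e_z,0).$$

The centers are at least $\sqrt2$ apart because $M\succeq I$.

For any $z$, each coordinate of $N$ can be written as

$$\sum_\alpha(\chi_\alpha-b_\alpha\rho_{\alpha,z})\kappa_\alpha-\Big(\sum_\alpha b_\alpha\kappa_\alpha\tilde\psi_\alpha\Big)\cdot W_z.$$

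Under $P_z$, the first term is a sum over modes of independent, centered, bounded variables. Its variance is at most $r\sum_\alpha b_\alpha\kappa_\alpha^2\lesssim1$. The second term is $O(|W_z|)$. Thus (4) and (5) prove (i). Statement (ii) follows from (13), since $\hat e-e_z=M^{-1/2}W_z$ and $\sum_\alpha b_\alpha|\tilde\psi_\alpha|^j\lesssim1$ for $2\le j<2r$.

For (iii), let $\omega_\alpha=\prod_{z'}(t_\alpha-\rho_{\alpha,z'})$. Considering $|u_\alpha|\le2r$ and $|u_\alpha|>2r$ separately gives $|u_\alpha|^j\lesssim u_\alpha^2+\omega_\alpha^2$ for $2\le j\le2r$. The first sum in (13) is therefore $O(|W_z|^2+\sum_\alpha b_\alpha\omega_\alpha^2)$. The second is $O(|W_z|(1+|\hat e|)^{r-2}|N|)$. So (iii) holds with

$$U=C\sum_\alpha b_\alpha\omega_\alpha^2+C(1+|\hat e|^2)^{r-2}|N|^2.$$

This function has degree at most $2r$. By (5), $\mathbb E_z\omega_\alpha^2\lesssim|\tilde\psi_\alpha|^2$. Together with (i) and $|\hat e|\le1+|W_z|$, this gives $\mathbb E_PU\lesssim1$. ∎

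*The bound for $h\ge2^r$.* Let $Q\sim_hP$, and let $\hat Z$ index a nearest center to $Y$, with ties broken in a fixed way. Since $2r\le2^r$, both $F$ and $U$ have equal expectations under $P$ and $Q$. Lemmas 2 and 3 give

$$\mathbb E_Q|\log P_{\hat Z}(X)-F|\lesssim1,\qquad\mathbb E_P|\log P_Z(X)-F|\lesssim1.$$

By Gibbs' inequality conditional on $\hat Z$,

$$H(Q)\le\log r-\mathbb E_Q\log P_{\hat Z}(X)\le-\mathbb E_PF+O(1)\le H_P(X\mid Z)+O(1).$$

Now apply $H_P(X\mid Z)\le H(P)$ and (1).

*The limit as $h\to\infty$.* Suppose the limit is positive. Then there is a sequence of pairs $Q\sim_hP$ with $h\to\infty$ and $H(Q)-H(P)\ge\varepsilon>0$. We suppress its index and allow constants to depend on the sequence.

Pass to a subsequence on which each distance $|\mu_z-\mu_{z'}|$ is bounded or tends to infinity. This divides the labels into groups. For each group $g$, choose one of its centers as $\mu_g$. Let $G$ be the group of $Z$, and let $P_g$ be the law of $X$ given $G=g$. If the group has weight zero, take any of its components as $P_g$. Let $\hat G$ index a nearest $\mu_g$ to $Y$.

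The exponential moment of $|Y-\mu_g|$ under $P_g$ is bounded. By Lemma 2, every fixed moment of $|Y-\mu_{\hat G}|$ is eventually bounded under $Q$.

Fix $g$ and a monomial $T$ of degree at most $2a$, with $a\ge1$. List the other representatives as $\mu_1,\mu_2,\dots$, in order of their distances $R_l$ from $\mu_g$. Put

$$S(y)=\prod_l\big(|y-\mu_l|/R_l\big)^{a4^l}.$$

For every group $k$,

$$\big|T(y-\mu_g)\big(S(y)-\mathbf 1\{k=g\}\big)\big|\le\frac{(2+|y-\mu_k|)^{C(r,a)}}{R_1}.\tag{14}$$

For $k=g$, this holds because each ratio in $S$ is within $|y-\mu_g|/R_1$ of one. For the other groups, use the estimates in Lemma 2 and the strict inequality $a4^k>2a+\sum_{1\le l<k}a4^l$. If there is only one group, then $S=1$ and the left side vanishes.

Eventually, $T(Y-\mu_g)S(Y)$ has the same expectation under $P$ and $Q$. Apply (14) with $k=G$ under $P$ and with $k=\hat G$ under $Q$. As $R_1\to\infty$, the corresponding moments of the finite measures

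$$P(Y-\mu_g\in\cdot\,,\ G=g)\qquad\text{and}\qquad Q(Y-\mu_g\in\cdot\,,\ \hat G=g)$$

differ by $o(1)$. Along a subsequence, the first converges weakly and in all moments to a measure with a finite exponential moment. Such a measure is determined by its moments, so the second has the same weak limit. In particular, $H_Q(\hat G)-H_P(G)\to0$.

The function $\log P_g-F$ is the logarithm of a convex combination of the functions $\exp(\log P_z-F)$, $z\in g$. By Lemma 3(ii), we may regard it as a function of $y=Y-\mu_g$, bounded in absolute value by $C(1+|y|)^{2r}$. Along a further subsequence, the weights and polynomial coefficients converge, so these functions converge locally uniformly. The bounded higher moments give uniform integrability. Using $\mathbb E_QF=\mathbb E_PF$, we obtain

$$\mathbb E_Q\log P_{\hat G}(X)-\mathbb E_P\log P_G(X)\to0.$$

Consequently,

$$H(Q)\le H_Q(\hat G)-\mathbb E_Q\log P_{\hat G}(X)=H(P)+H_P(G\mid X)+o(1).$$

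The representatives move apart, so $P(\hat G\ne G)\to0$. Fano's inequality gives $H_P(G\mid X)\to0$, a contradiction. ∎

### Proof of Theorem 4

Identify $\Omega$ with $\{0,1\}^d$ and let $S=\sum_iX_i$. We take $P=\frac1r\sum_zB_{t_z}$, always with some $t_z\in[1/2,0.55]$. Let $\nu$ be the law of $S$ under $P$. For a signed measure $\Delta$, write $\Delta(f)=\sum_s\Delta(\{s\})f(s)$. Recall that $g(s)=\log\binom ds$.

*Reduction to moment matching.* Fix $h\le3^r$. Suppose $\Delta$ is supported on the integers in $[0,0.56d]$, vanishes on polynomials of degree at most $h$, and satisfies $\nu+\Delta\ge0$. We claim that

$$\operatorname{Err}^*_h(P)\ge H(\nu+\Delta)-H(\nu)+\Delta(g)-o(1).\tag{15}$$

For $R\in\mathcal S^c_{\mathcal B_h}$, the constrained parameters contribute $c\sum_{j>h}\binom Sj$ to $\log R$. Thus $\log R-c2^S$ has degree at most $h$. To match the expectation of $2^S$ as well, put $s_*=\lfloor2d/3\rfloor$ and

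$$\Delta'=\xi\sum_{j=0}^{h+1}(-1)^{h+1-j}\binom{h+1}j\delta_{s_*+j},\qquad\xi=-2^{-s_*}\Delta(2^s).$$

Then $\Delta+\Delta'$ vanishes on $2^s$ and on polynomials of degree at most $h$. As $\Delta$ is a difference of probability measures, $|\xi|\le2^{1+0.56d-s_*}$.

The component with $t_z\in[1/2,0.55]$ gives, for $0\le j\le h+1$,

$$\nu(\{s_*+j\})\ge\frac1r\binom d{s_*+j}2^{-d}\gtrsim\frac{(3/2)^d\,2^{-s_*}}{\sqrt d}.$$

Since $2^{0.56}<3/2$, the measure $\nu'=\nu+\Delta+\Delta'$ is a probability measure for large $d$. Let $Q$ be the symmetric distribution under which $S$ has law $\nu'$. Then $Q\sim_hP$ and $\mathbb E_Q\log R=\mathbb E_P\log R$ for every $c$ and every $R\in\mathcal S^c_{\mathcal B_h}$. Gibbs' inequality gives $D_{\rm KL}(P,R)\ge H(Q)-H(P)$.

Finally, $H(Q)=H(\nu')+\nu'(g)$, and likewise for $P$. The correction $\Delta'$ changes boundedly many masses by exponentially small amounts. This proves (15).

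We will use the following consequence of Stirling's formula. If $u\to\infty$ and $u\le0.55d$, then $\operatorname{Bin}(d,u/d)$ gives mass $\gtrsim u^{-1/2}$ to each integer within $O(\sqrt u)$ of $u$.

*A common construction for parts 1–3.* Given centers $u_0<\dots<u_m$, choose $n_j$ independently and uniformly among the integers within $\sqrt{u_j}$ of $u_j$. These windows will be disjoint. With the weights of Appendix A.3, set

$$D=\mathbb E\sum_jw_j\delta_{n_j},\qquad\Delta=\pm\eta\Lambda D.$$

The measure $D$ vanishes on polynomials of degree below $m$, and $w_j$ has sign $(-1)^{m-j}$.

Suppose that $\Lambda|w_j|\lesssim1$ for all $j$, and that every window on which $\Delta$ is negative lies within $O(\sqrt{dt_z})$ of some $dt_z$. Then $\nu+\Delta\ge0$ for a sufficiently small constant $\eta>0$. By (15),

$$\operatorname{Err}^*_{m-1}(P)\ge\Delta(g)-O(\log d).\tag{16}$$

*Part 1.* Take $m=2r-1$, $u_j=(1/2+(j+1)\delta)d$, $\Lambda=d^m$, and the minus sign. The negative windows are the $r$ windows with odd $j$. Use their centers as the numbers $dt_z$. For small fixed $\delta>0$, the contrast is at most $K$ and all centers are at most $0.55d$. All node gaps are $\asymp d$, so $\Lambda|w_j|\asymp1$.

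By (6), $-D(g)=\mathbb E[A(d-\mathbf n)-A(\mathbf n)]$. Since $d-n_j\le n_j-\delta d$, the difference of the integrands is positive. It is $\gtrsim d^{-m-1}$ for $k,t\le d$. Hence $\Delta(g)\gtrsim d$, and (16) applies.

*Part 2.* Put $L=d^{1-1/(2r-3)}$, so that $L^{2r-3}=d^{2r-4}$. Take $m=2r$ and the centers

$$L,\ 2L,\ \dots,\ (2r-2)L,\qquad d/2-4\sqrt d,\ d/2,\ d/2+4\sqrt d.$$

At the small nodes, $|w_j|\asymp L^{-(2r-3)}d^{-3}=d^{-(2r-1)}$. At the large nodes, $|w_j|\asymp d^{-(2r-2)}d^{-1}$. We may thus take $\Lambda=d^{2r-1}$.

Choose the minus sign. The negative windows have even $j$, and are covered by taking the $r$ numbers $dt_z$ to be $L,3L,\dots,(2r-3)L$ and $d/2$. Now (6) gives $-D(g)\ge\mathbb EA(\mathbf n)$. Restricting to $k,t\le L$ yields

$$\Delta(g)\gtrsim d^{2r-1}\cdot L^2\cdot L^{-(2r-2)}d^{-3}=L.$$

*Part 3.* For $r=2$, use part 1. For $r\ge3$, define scales by $L_{r-1}=d/2$ and $L_l=L_{l-1}^{3^r}$. Then $L_0=(d/2)^\gamma$.

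At level zero, use the centers $L_0$ and $2L_0$. At level $l\in\{1,\dots,r-1\}$, use the $b_l=2\cdot3^{l-1}$ centers $L_l+4k\sqrt{L_l}$ with $0\le k<b_l$. There are $3^{r-1}+1$ centers in all, so $m=3^{r-1}$. Put

$$\Lambda=L_0\prod_{l\ge1}L_l^{b_l}.$$

At level zero, $\Lambda|w_j|\asymp1$. A node at level $l\ge1$ has $b_l/2+1$ nodes at lower levels, each at distance $\asymp L_l$. It has $b_l-1$ other nodes at its own level, each at distance $\asymp\sqrt{L_l}$. Hence

$$\Lambda|w_j|\asymp L_l^{-1/2}L_0\prod_{1\le k<l}L_k^{b_k}\le L_l^{-1/2}L_{l-1}^{3^{l-1}}\le1.$$

Choose the plus sign, and let the numbers $dt_z$ be $L_0,\dots,L_{r-1}$. Since $m$ is odd, the window at $2L_0$ is positive. All other windows are covered by the components.

Restricting to $k,t\le L_0$ gives $A(\mathbf n)\gtrsim\prod_{l\ge1}L_l^{-b_l}=L_0/\Lambda$. On the other hand,

$$A(d-\mathbf n)\lesssim d^{1-m}=d^{-\sum_{l\ge1}b_l}=o(L_0/\Lambda),$$

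because $L_1=o(d)$. By (6), $\Delta(g)\gtrsim L_0$, and (16) applies.

*Part 4.* Here the gain comes from the entropy of $S$. Put

$$R_0=\big\lfloor d^{\,2^{-r(r-1)}/5}\big\rfloor,\qquad R_l=R_{l-1}^{2^r},$$

so that $R_{r-1}\le d^{1/5}$. Form the clusters $C_0=\{0,1\}$ and $C_l=\{R_l,\dots,R_l+2^l-1\}$ for $1\le l<r$. They contain $2^r$ nodes in total. Let $\ell_a$ be the Lagrange basis polynomial of node $a$, and let $V$ be the uniform distribution on the integers in $[-R_0,R_0]$.

We claim that $|V(\ell_a)|\lesssim1$. Let $|t|\le R_0$. A node $a\in C_l$ with $l\ge1$ has $2^l$ nodes in lower clusters and $2^l-1$ other nodes in its own. Factors from higher clusters are bounded. Thus

$$|\ell_a(t)|\lesssim(R_{l-1}/R_l)^{2^l}R_l^{2^l-1}\le1.$$

For $a\in C_0$, the value $\ell_a(t)$ is $t$ or $1-t$, multiplied by $1+O(R_0/R_1)$. Since $V$ has mean zero and $R_1\ge R_0^2$, the claim follows.

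Let $b=\lfloor\sqrt d\rfloor$. Let $\zeta_k$ be uniform on the $b$ consecutive integers starting at $\lfloor d/2\rfloor+kb$, and put

$$\zeta=\sum_kV(\{k\})\zeta_k,\qquad\Delta=\eta\Big(\zeta-\sum_aV(\ell_a)\zeta_a\Big).$$

If $f$ is a polynomial of degree below $2^r$, then so is $k\mapsto\zeta_k(f)$. Lagrange interpolation gives $\Delta(f)=0$.

Choose the component means $1/2$ and $1/2+R_lb/d$ for $1\le l<r$. Their contrast tends to one. The support of each $\zeta_a$ lies within $O(\sqrt d)$ of some $dt_z$. Hence, for a small constant $\eta\in(0,1/2)$,

$$\nu+\Delta=\eta\zeta+(1-\eta)\nu_1,$$

where $\nu_1$ is a probability measure whose masses are $O(d^{-1/2})$. Concavity of entropy gives

$$H(\nu+\Delta)\ge\tfrac12\log d+\eta\log R_0-O(1),$$

whereas $H(\nu)\le\frac12\log d+O(1)$.

On the support of $\Delta$, we have $|s-d/2|\lesssim d^{7/10}$. Stirling's formula there gives $g(s)=g(\lfloor d/2\rfloor)-2(s-d/2)^2/d+O(1)$. Since $\Delta$ vanishes on quadratics, $\Delta(g)=O(1)$. By (15), the error is at least $\eta\log R_0-O(1)\gtrsim\log d$. ∎

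### Proof of Theorem 6

The fixed parameters determine a function $f_0$ such that $\log R-f_0$ has degree at most $h$ for every $R$ in the submanifold. Let $P$ belong to the stated class, and let $Q$ attain the maximum in (1).

Let $\tau$ permute the symbols separately in each mode. Then $\tau P$ belongs to the same class, and $\tau Q\sim_h\tau P$. For every $R$ in the submanifold, Gibbs' inequality gives

$$D_{\rm KL}(\tau P,R)\ge H(Q)-H(P)+\mathbb E_{\tau Q}f_0-\mathbb E_{\tau P}f_0.$$

The right side does not depend on $R$. The permutations act transitively on $\Omega$, so the last two terms cancel when averaged over $\tau$. Some $\tau P$ therefore has error at least $\operatorname{Err}_h(P)$. ∎

### Proof of Corollary 7

Let $P^{(b)}$ be the block marginals and $Q^{(b)}$ their approximations, taken in the closure of the model if necessary. Then

$$D_{\rm KL}\Big(P,\bigotimes_bQ^{(b)}\Big)=\sum_bH(P^{(b)})-H(P)+\sum_bD_{\rm KL}(P^{(b)},Q^{(b)}).$$

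The blocks are independent given $Z$, so $H(P)\ge\sum_b(H(P^{(b)})-\log r)$. Each block marginal has the form (2) with contrast at most $K$. After padding a shorter block with modes of size one, its error is at most $E_{2r-1}(n,r,K)$. ∎
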